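# Maximal Monotone Operators and Equilibrium Functions: A Direct Proof of Their Correspondence

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Aoyama, Kimura and Takahashi that the maximal monotone operators with a given nonempty closed convex domain correspond bijectively to a certain class of maximal monotone functions. The proof rests on separation of convex sets and needs no existence theorem for equilibria, no resolvent and no renorming. With Ekeland's principle in place of a nearest point, it works in every real Banach space. For closed convex sets in reflexive spaces, we also give a short independent proof of their theorem on maximality and resolvents.

Keywords: equilibrium problem, maximal monotone operator, maximal monotone function, resolvent, separation theorem

2020 Mathematics Subject Classification: Primary 47H05; Secondary 90C33

## 1. Introduction

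Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f\colon E\times E\to[-\infty,\infty]$ vanish on the diagonal of $C\times C$. The equilibrium problem for $f$ asks for a point $x\in C$ with

$$f(x,y)\ge 0\quad\text{for all } y\in C.$$

Its solutions are the zeros of an operator $A_f\subset E\times E^*$. Conversely, each operator $A$ gives rise to a function $f_A$. Blum and Oettli [5] introduced a notion of maximal monotonicity for $f$, and its relation to the maximality of $A_f$ has been studied in [1], [3], [10], [7] and [2].

Aoyama, Kimura and Takahashi [3, Theorem 4.7] proved the following for reflexive $E$. The map $A\mapsto f_A$ is a bijection from the maximal monotone operators with domain $C$ onto the functions that satisfy the conditions (F1)–(F6) of §2 and $D(A_f)=C$.

Both halves of their proof depend on a maximality theorem [3, Theorem 3.5 and Corollary 3.7], which says that in a reflexive space (F1)–(F4) make $A_f$ maximal monotone. They derive it from an extension of the existence theorem of [5], Rockafellar's range characterization of maximality and Asplund's renorming theorem. Boţ and Grad [7, Corollaries 12 and 13] gave an easier proof of the maximality theorem, without renorming; see also [2]. Their argument applies when $E$ is reflexive or $C$ has nonempty strong quasi relative interior, and it invokes general maximality criteria for representative functions.

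The purpose of this paper is to prove the correspondence without any of these results. The point is to recover $f$ from $A_f$ first and to prove maximality afterwards. Once $f=f_{A_f}$ is known, the condition of Blum and Oettli says exactly that $A_f$ has no proper monotone extension inside $C\times E^*$. A single supporting functional of $C$ then excludes extensions outside. This proof also shows that reflexivity and the condition $D(A_f)=C$ can both be dropped.

In §2 we fix notation and list the standard forms of the Hahn–Banach theorem that we use.

In §3 we prove the maximality theorem in reflexive spaces, together with the statement on resolvents when the space is also smooth and strictly convex. Instead of invoking a maximality criterion, we apply the sandwich theorem once to the Fitzpatrick transform of [7] and [2]. The comparison with a quadratic function is the method of [8], [11] and [6].

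In §4 we prove the correspondence, Theorem 4.4. Its proof does not use §3 and can be read directly after §2. Two of its steps have earlier sources: the identity $A_{f_A}=A$ appears in [3] and [10], and the use of normal directions to confine a point to a closed convex domain appears in Voisei [13, Proposition 5.7]. Both steps are proved here in full.

## 2. Preliminaries

In what follows, $E$ is a real Banach space, $E^*$ is its dual, $\langle x,x^*\rangle$ is the pairing, and $C$ is a nonempty subset of $E$. The function $i_C$ is $0$ on $C$ and $\infty$ elsewhere. The duality mapping is $Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$. Put $q(x,x^*)=\frac12\|x\|^2+\frac12\|x^*\|^2$. Since $\langle x,x^*\rangle\ge-\|x\|\|x^*\|$, we have

$$q(x,x^*)+\langle x,x^*\rangle\ge0,\quad\text{with equality if and only if } -x^*\in Jx. \tag{1}$$

If $E$ is smooth and strictly convex, then $J$ is single-valued and $\langle x-y,Jx-Jy\rangle>0$ for $x\ne y$; see [12].

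A function $\phi\colon E\to[-\infty,\infty]$ is convex if its epigraph is convex. It is proper if it is finite somewhere and never equals $-\infty$. A lower semicontinuous convex function that is finite at a point $y$ is proper. Indeed, $\phi(z)=-\infty$ would force $\phi=-\infty$ on the segment $(y,z]$, and hence at $y$. The conjugate of $\phi$ is $\phi^*(x^*)=\sup_{x\in E}(\langle x,x^*\rangle-\phi(x))$.

We use three standard consequences of the separation theorem; see [14] and [6].

(H1) If $\phi$ is proper, lower semicontinuous and convex, then $\phi(x)=\sup_{x^*\in E^*}(\langle x,x^*\rangle-\phi^*(x^*))$ for all $x\in E$. In particular, $\phi^*$ is finite somewhere.

(H2) Let $p$ be lower semicontinuous and convex on $E$, with $p(0)=0$ and $p(tv)=tp(v)$ for $t>0$ and $v\in E$. Then $S=\{x^*\in E^*:\langle\cdot,x^*\rangle\le p\}$ is nonempty, and $p(v)=\sup_{x^*\in S}\langle v,x^*\rangle$ for all $v\in E$. This is a case of (H1), because $p^*=i_S$.

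(H3) Let $\phi$ be a proper convex function and $\psi$ a real-valued continuous convex function on a Banach space. If $\phi\ge-\psi$, then there is a continuous affine function $\ell$ with $\phi\ge\ell\ge-\psi$.

We identify an operator with its graph $A\subset E\times E^*$ and write $D(A)=\{x:Ax\neq\emptyset\}$. Set

$$A^\circ=\{(x,x^*)\in E\times E^*:\langle x-y,x^*-y^*\rangle\ge0\text{ for all }(y,y^*)\in A\}.$$

Then $A$ is monotone if and only if $A\subset A^\circ$, and maximal monotone if and only if $A=A^\circ$. With the convention $\sup\emptyset=-\infty$, define

$$f_A(x,y)=\sup\{\langle y-x,x^*\rangle:x^*\in Ax\}\qquad(x,y\in E).$$

To a function $f\colon E\times E\to[-\infty,\infty]$ we attach two operators:

$$\begin{aligned}
A_f&=\{(x,x^*)\in C\times E^*: f(x,y)\ge\langle y-x,x^*\rangle\text{ for all }y\in C\},\\
B_f&=\{(x,x^*)\in E\times E^*: f(y,x)\le\langle x-y,x^*\rangle\text{ for all }y\in C\}.
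\end{aligned}$$

By definition, the solution set $\mathrm{EP}(f)$ of the equilibrium problem equals $A_f^{-1}0$. In this notation, the conditions of [3] read as follows.

(F1) $f(x,x)=0$ for all $x\in C$.

(F2) $f(x,y)\le-f(y,x)$ for all $x,y\in C$.

(F3) For each $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $E$.

(F4) If $(x,x^*)\in B_f$ and $x\in C$, then $(x,x^*)\in A_f$.

(F5) $f(x,x+tv)=tf(x,x+v)$ for $x\in C$, $v\in E$ and $t>0$, and $f(x,\cdot)\equiv-\infty$ for $x\notin C$.

(F6) If $(x,x^*)\in A_f$, then $f(x,y)\ge\langle y-x,x^*\rangle$ for all $y\in E$.

Condition (F4) is the maximal monotonicity of $f$ with respect to $C$ as defined in [5] and [3], with $x^*$ replaced by $-x^*$.

Suppose that (F2) holds. For $(x,x^*)\in A_f$ and $y\in C$ we have $f(y,x)\le-f(x,y)\le\langle x-y,x^*\rangle$. If $y^*\in A_fy$, we also have $\langle x-y,y^*\rangle\le f(y,x)$. Hence

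$$\text{(F2) implies that } A_f\subset B_f \text{ and that } A_f\text{ is monotone}. \tag{2}$$

Finally, let $A$ be any operator with $D(A)=C$. The inequality $f_A(y,x)\le\langle x-y,x^*\rangle$ means that $\langle x-y,x^*-y^*\rangle\ge0$ for all $y^*\in Ay$. So the definitions give

$$A\subset A_{f_A}\quad\text{and}\quad B_{f_A}=A^\circ. \tag{3}$$

## 3. Resolvents and maximality in reflexive spaces

In this section we assume only (F1)–(F4). Maximality and the existence of resolvents both follow from the next theorem.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $E$, and let $f\colon E\times E\to[-\infty,\infty]$ satisfy (F1)–(F4). Then for each $(a,a^*)\in E\times E^*$ there is $(z,z^*)\in A_f$ with $a^*-z^*\in J(z-a)$.*

*Proof.* Replace $C$ by $C-a$ and $f(x,y)$ by $f(x+a,y+a)-\langle y-x,a^*\rangle$. This translates $A_f$ and $B_f$ by $-(a,a^*)$ and preserves (F1)–(F4). We may therefore assume that $(a,a^*)=(0,0)$.

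For $x\in C$, the function $g_x=f(x,\cdot)+i_C$ is proper, lower semicontinuous and convex. Define a convex function $\phi\colon E\times E^*\to(-\infty,\infty]$ by

$$\phi(x,x^*)=\sup_{y\in C}\bigl(g_y(x)+\langle y,x^*\rangle\bigr).$$

It equals $\infty$ when $x\notin C$. For $x\in C$ we have

$$\langle x,x^*\rangle\le\phi(x,x^*)\le g_x^*(x^*), \tag{4}$$

where the first inequality comes from taking $y=x$ and the second from (F2). Thus $\phi$ is proper by (H1), and $\phi\ge-q$ by (1). By (H3) and reflexivity, there are $(z,z^*)\in E\times E^*$ and $c\in\mathbb R$ such that

$$\phi(x,x^*)\ge\langle x,z^*\rangle+\langle z,x^*\rangle+c\ge-q(x,x^*) \tag{5}$$

for all $(x,x^*)\in E\times E^*$. The second inequality gives

$$c\ge\sup_{x\in E}\bigl(-\langle x,z^*\rangle-\tfrac12\|x\|^2\bigr)+\sup_{x^*\in E^*}\bigl(-\langle z,x^*\rangle-\tfrac12\|x^*\|^2\bigr)=q(z,z^*).$$

Put $\delta=q(z,z^*)+\langle z,z^*\rangle$, so that $\delta\ge0$. For every $x\in C$, it follows from (H1), (4) and the first inequality of (5) that

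$$g_x(z)=\sup_{x^*\in E^*}\bigl(\langle z,x^*\rangle-g_x^*(x^*)\bigr)\le-\langle x,z^*\rangle-c\le\langle z-x,z^*\rangle-\delta. \tag{6}$$

Hence $z\in C$ and $(z,z^*)\in B_f$, so $(z,z^*)\in A_f$ by (F4). Taking $x=z$ in (6) gives $\delta=0$, and therefore $-z^*\in Jz$ by (1). □

We now obtain Corollary 3.4, Theorem 3.5 and Corollary 3.7 of [3]. The part of [3, Theorem 3.5] that concerns arbitrary $E$ and $C$ was already noted in §2.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the operator $A_f$ is maximal monotone. If $E$ is also smooth and strictly convex, then for each $x\in E$ and $r>0$ exactly one point $z\in C$ satisfies*

$$f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0\quad\text{for all }y\in C, \tag{7}$$

*and $\{z\}=(J+rA_f)^{-1}Jx$. In other words, $f$ and $A_f$ have the same resolvents.*

*Proof.* The operator $A_f$ is monotone by (2). Let $(a,a^*)\in(A_f)^\circ$ and take $(z,z^*)$ from Theorem 3.1. Then

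$$0\le\langle z-a,z^*-a^*\rangle=-\|z-a\|^2=-\|z^*-a^*\|^2,$$

so $(a,a^*)=(z,z^*)\in A_f$. This proves maximality.

For $z\in C$, condition (7) says exactly that $Jx-Jz\in rA_fz$. The function $rf$ satisfies (F1)–(F4), and $A_{rf}z=rA_fz$. Hence Theorem 3.1, applied to $rf$ and $(0,Jx)$, provides a solution. If $z_1$ and $z_2$ are solutions, the monotonicity of $A_f$ gives $\langle z_1-z_2,Jz_1-Jz_2\rangle\le0$, so $z_1=z_2$. □

## 4. The correspondence between operators and functions

In this section $E$ need not be reflexive. We begin with the two inversion formulas.

**Lemma 4.1.** *Let $A$ be a maximal monotone operator with $D(A)=C$. Then $f_A$ satisfies (F1)–(F6), and $A_{f_A}=A$.*

*Proof.* For $x\in C$, the function $v\mapsto f_A(x,x+v)$ is the supremum of a nonempty family of continuous linear functionals. For $x\notin C$ it is identically $-\infty$. This gives (F1), (F3) and (F5).

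For $x^*\in Ax$ and $y^*\in Ay$, monotonicity gives $\langle y-x,x^*\rangle\le-\langle x-y,y^*\rangle$. Taking the supremum over $x^*$ and the infimum over $y^*$ yields (F2). Now (2), (3) and the maximality of $A$ give

$$A\subset A_{f_A}\subset B_{f_A}=A^\circ=A.$$

So all these sets are equal. The equality $B_{f_A}=A_{f_A}$ gives (F4). The equality $A_{f_A}=A$ and the definition of $f_A$ give (F6). □

**Lemma 4.2.** *Let $f\colon E\times E\to[-\infty,\infty]$ satisfy (F1), (F3), (F5) and (F6). Then $D(A_f)=C$ and $f_{A_f}=f$.*

*Proof.* Let $x\in C$. By (F1), (F3) and (F5), we may apply (H2) to $p(v)=f(x,x+v)$. By (F6), the set $S$ in (H2) is $A_fx$. Hence $A_fx\ne\emptyset$ and $f(x,\cdot)=f_{A_f}(x,\cdot)$. If $x\notin C$, then $A_fx=\emptyset$ and both functions are identically $-\infty$. □

We also need the classical fact that a closed convex set is the intersection of its supporting half-spaces; in general Banach spaces this is due to Bishop and Phelps [4]. We include a proof.

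**Lemma 4.3.** *Let $C$ be a nonempty closed convex subset of a Banach space $E$, and let $x\in E\setminus C$. Then there are $y\in C$ and $n^*\in E^*$ such that*

$$\langle v-y,n^*\rangle\le0<\langle x-y,n^*\rangle\quad\text{for all }v\in C. \tag{8}$$

*Proof.* Choose $y\in C$ such that

$$\|y-x\|\le\|v-x\|+\tfrac12\|v-y\|\quad\text{for all }v\in C.$$

If $E$ is reflexive, a point of $C$ nearest to $x$ will do. In general, use Ekeland's principle [9]: if $h$ is continuous and bounded below on a nonempty complete metric space and $\varepsilon>0$, then some point $y$ satisfies $h(y)\le h(v)+\varepsilon d(v,y)$ for all $v$.

The open convex set

$$U=\{u\in E:\|u-x\|+\tfrac12\|u-y\|<\|y-x\|\}$$

is disjoint from $C$. It contains $y+t(x-y)$ for $0<t\le1$, since at that point the left-hand side is $(1-t/2)\|y-x\|$. The separation theorem gives $n^*\in E^*$ with $\langle v,n^*\rangle<\langle u,n^*\rangle$ for all $v\in C$ and $u\in U$. Thus

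$$\langle v-y,n^*\rangle<t\langle x-y,n^*\rangle\qquad(v\in C,\ 0<t\le1).$$

Letting $t\to0$ gives the first inequality of (8), and taking $v=y$ gives the second. □

We can now prove the main theorem.

**Theorem 4.4.** *Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Denote by $\mathcal M$ the set of maximal monotone operators $A\subset E\times E^*$ with $D(A)=C$, and by $\mathcal F$ the set of functions $f\colon E\times E\to[-\infty,\infty]$ satisfying (F1)–(F6). Then*

$$\Phi(A)=f_A$$

*defines a bijection of $\mathcal M$ onto $\mathcal F$, with inverse $f\mapsto A_f$. Moreover, the set $\mathcal F_0=\{f\in\mathcal F:D(A_f)=C\}$ is all of $\mathcal F$.*

*Proof.* By Lemma 4.1, $\Phi$ maps $\mathcal M$ into $\mathcal F$ and $A_{\Phi(A)}=A$. Conversely, let $f\in\mathcal F$ and put $A=A_f$. By Lemma 4.2, $D(A)=C$ and $f_A=f$. By (2), $A$ is monotone. It remains to show that $A^\circ\subset A$.

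Let $(x,x^*)\in A^\circ$, and suppose that $x\notin C$. Take $y$ and $n^*$ from Lemma 4.3, and choose $y^*\in Ay$. By the first inequality of (8) and the definition of $A_f$, we have $y^*+tn^*\in Ay$ for every $t>0$. Therefore

$$t\langle x-y,n^*\rangle\le\langle x-y,x^*-y^*\rangle\quad\text{for all }t>0,$$

which contradicts the second inequality of (8). Hence $x\in C$.

By (3), we have $A^\circ=B_{f_A}=B_f$. So (F4) gives $(x,x^*)\in A$. □

For reflexive $E$, Theorem 4.4 contains [3, Theorem 4.7]. Since $A_{\Phi(A)}=A$, we also have $\mathrm{EP}(\Phi(A))=A^{-1}0$ for every $A\in\mathcal M$. If $E$ is reflexive, smooth and strictly convex, then Corollary 3.2 applied to $\Phi(A)$ shows that $A$ and $\Phi(A)$ have the same resolvents.
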